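\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Gaussian process regression with squared exponential and related kernels: Optimality, the limit of robustness, and the Runge phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}
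\maketitle

\begin{abstract}
On quasi-uniform designs, Gaussian process regression with a tuned nugget keeps the optimal convergence rate when the imposed Mat\'ern correlation function is too smooth by any finite amount. We determine where this robustness ends. The truth is a stationary Gaussian process of Mat\'ern-type smoothness $\nu$, observed with Gaussian noise on a bounded Lipschitz region in $\RR^d$. The imposed spectral density decays like $\exp(-c|\omega|^\beta)$, which includes the squared exponential and rational quadratic kernels. Let $\theta=\min(\beta,1)$. For a fixed lengthscale and quasi-uniform designs on a polytope, some nugget attains the optimal mean squared $L_2$ rate if and only if $\nu\ge\theta d/2$. Otherwise the best rate is $n^{-2\nu/(d+\theta d)}$ up to logarithms, even if the nugget depends on the data and on the truth. For random designs with a density bounded above and below, we determine the best rate up to logarithms on every Lipschitz region. The threshold is then $\theta d/2$ on polytopes and $\theta/2$ on regions with $C^2$ boundary. The loss is a Runge phenomenon, and a single sequence of designs removes it for all $\nu$ and $\beta$. We also treat lengthscales $n^{-a}$ with $0<a<1/(2\nu+d)$, and kernel ridge regression over H\"older balls.
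\end{abstract}

\section{Introduction}

A user of Gaussian process regression has to impose a correlation function, and the imposed one is rarely the true one. \citet{WJ} studied the consequences when the truth is a Gaussian process and the observations are noisy. Suppose the true correlation function is Mat\'ern with smoothness parameter $\nu$. They proved that on quasi-uniform designs every smoother Mat\'ern correlation function, with a suitable nugget, gives a squared $L_2$ error of order
\begin{equation}\label{eq:rho}
\rho_n=n^{-2\nu/(2\nu+d)}.
\end{equation}
This suggests two practical rules: oversmoothing does not hurt the rate, and the design should fill the space evenly.

Their theorem requires the imposed smoothness to be finite. It therefore leaves out the squared exponential kernel, a common default in machine learning and computer experiments. Whether this kernel can be trusted for a rough truth is an old concern \citep{Stein}. With a fixed lengthscale and a fixed nugget it can learn logarithmically slowly \citep{Sollich,VZ11}. However, the result of \citet{WJ} also relies on tuning the nugget. The question is thus whether tuning still makes oversmoothing harmless when the amount of oversmoothing is infinite.

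We answer this question for imposed spectral densities that decay like $\exp(-c|\omega|^\beta)$, $\beta>0$. The truth has a Mat\'ern-type spectrum, the noise is Gaussian, and the region is bounded and Lipschitz. Put $\theta=\min(\beta,1)$ and fix the lengthscale. For quasi-uniform designs on a polytope, we show that
\[
\text{some nugget attains the rate }\rho_n\quad\Longleftrightarrow\quad \nu\ge \theta d/2 .
\]
For the squared exponential and rational quadratic kernels the condition is $\nu\ge d/2$. For instance, on grids in a cube these kernels can be tuned to the optimal rate for a Mat\'ern-$3/2$ truth exactly when $d\le3$. The threshold tends to zero with $\beta$, in agreement with \citet{WJ}. Below the threshold a power of $n$ is lost, whatever rule is used to select the nugget. Table~\ref{tab:results} lists the results for a fixed lengthscale.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
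\hline
Design & Region & $\rho_n$ is attained if & Best rate otherwise\\\hline
Quasi-uniform & polytope & $\nu\ge\theta d/2$ & $n^{-2\nu/(d+\theta d)}$\\
Random & polytope & $\nu>\theta d/2$ & $n^{-2\nu/(d+\theta d)}$\\
Random & $C^2$ boundary & $\nu>\theta/2$ & $n^{-2\nu/(d+\theta)}$\\
Theorem~\ref{thm:design} & Lipschitz & $\nu>0$ & \\\hline
\end{tabular}
\caption{\label{tab:results}Mean squared $L_2$ error with the best nugget and a fixed lengthscale, under Conditions (C1)--(C4). The last column is sharp up to powers of $\log n$. Random designs are i.i.d.\ with a density bounded above and below, and the error is conditional on the design.}
\end{table}

The threshold has the following origin. A nugget selects a bandwidth $k$, and the rate $\rho_n$ requires $k\asymp n^{1/(2\nu+d)}$. The corresponding nugget is exponentially small, so the fitted function is allowed to be exponentially large outside the region. Such a function can vary on the scale $k^{-1-\theta}$ near the boundary, which is much finer than $1/k$. When the design does not resolve this scale, the predictor amplifies the noise by more than any power of $n$. This is the Runge phenomenon of polynomial approximation, occurring here in a regularized predictor.

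We also give two remedies. One is to shrink the lengthscale like $n^{-a}$, and we find exactly which $a<1/(2\nu+d)$ suffice for quasi-uniform designs on polytopes. The other is to change the design. On every Lipschitz region there is one sequence of designs on which all the kernels considered here attain $\rho_n$ for every $\nu>0$. Hence, for these kernels, space-filling designs can be worse than other designs by a power of $n$.

Section~\ref{sec:lit} compares our results with earlier work, and Section~\ref{sec:pre} gives the setting. Section~\ref{sec:gp} contains the results for Gaussian process regression, and Section~\ref{sec:krr} their counterparts for kernel ridge regression. Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Related literature}\label{sec:lit}

\subsection{Gaussian process modeling}

Rates under a misspecified Mat\'ern smoothness were obtained by \citet{TW} without noise and by \citet{WJ} with noise. Both papers concern algebraically decaying spectra, and the second leaves random sampling as an open problem. \citet{Sollich} derived approximate learning curves for mismatched models with a fixed nugget. Recent work on the squared exponential kernel studies its conditional variance \citep{KO} and maximum likelihood estimation of its parameters \citep{QBL}. \citet{BATU} relate Gaussian process regression to polynomial regression when the lengthscale tends to infinity on a fixed data set. We are not aware of an earlier necessary and sufficient condition for an infinitely smooth kernel with a tuned nugget to be rate optimal.

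\subsection{Deterministic function reconstruction}

\paragraph{Kernel ridge regression} With a shrinking lengthscale, the squared exponential kernel attains minimax rates up to a factor $n^{\epsilon}$ or a power of $\log n$ \citep{ES,HS}. The closest statistical work is \citet{LR}, who proposed to keep the lengthscale fixed and to let the regularization parameter $\lambda$ decay exponentially. For random designs and Sobolev targets of order $\nu>d/2$, they state the minimax rate with $\log(1/\lambda)\asymp n^{2/(2\nu+d)}$. Our results confirm that a fixed lengthscale suffices in that range. Under our conditions, however, the only order of $\log(1/\lambda)$ that gives the optimal risk is $n^{1/(2\nu+d)}\log n$. We also identify the range in which no $\lambda$ works. For the role of the lengthscale with Mat\'ern kernels, see \citet{SA}.

\paragraph{Posterior contraction of Gaussian process priors} A fixed squared exponential prior can contract at a logarithmic rate \citep{VZ11}, while a randomly rescaled one is minimax up to logarithms \citep{VZ09}. Tuning the nugget, as we do, amounts to rescaling the amplitude of the prior.

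\paragraph{Scattered data approximation} Several of our ideas come from this field. Polynomials of degree $k$ are controlled by their values at $n$ equispaced points only when $k\lesssim\sqrt n$ \citep{CR}. \citet{PTK} deduced that a method which converges very fast for analytic functions on such points must be ill-conditioned. Our lower bound adapts their argument. \citet{AS} showed that a bound $1/\epsilon$ on a larger interval reduces the required number of points to order $k\log(1/\epsilon)$. This is a one-dimensional antecedent of the quantity $kq(k)$ below. \citet{CDL} related the stability of random least squares to the Christoffel function, whose growth on convex regions is studied by \citet{DP}. For noiseless kernel interpolation, a Runge phenomenon was analyzed by \citet{PD}, and the benefit of sampling densely near the boundary by \citet{RZ}. What we add is the analysis of the regularized predictor over the whole range of nuggets, and the statistical thresholds that follow from it.

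\section{Preliminaries}\label{sec:pre}

\subsection{Problem settings}

We observe $y_i=Z(x_i)+\epsilon_i$, $i=1,\dots,n$, where the design points $x_i$ lie in $\Omega\subset\RR^d$. Write $Y=(y_1,\dots,y_n)^T$. For an imposed correlation function $\Phi$ and a nugget $\mu>0$, the predictor is
\begin{equation}\label{eq:pred}
\hat f_\mu(x)=r(x)^T(R+\mu I_n)^{-1}Y,
\end{equation}
where $r(x)=(\Phi(x-x_i))_i$ and $R=(\Phi(x_i-x_j))_{ij}$. Its risk is
\[
\cR(\mu)=\EE\|Z-\hat f_\mu\|_{L_2(\Omega)}^2 .
\]
The expectation is over $Z$ and the noise. If the design is random, it is held fixed in this expectation.

\subsection{Notation and conditions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $\Omega$, and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. The fill distance is $h_n=\sup_{x\in\Omega}\min_i|x-x_i|$. Constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, do not depend on $n$, on $\mu$, or on the bandwidth $k$ defined below. All estimates are asserted for sufficiently large $n$.

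\begin{enumerate}
\item[(C1)] $\Omega$ is the closure of a bounded Lipschitz domain. As a normalization, it lies in the unit ball.
\item[(C2)] $Z$ is a centered stationary Gaussian process with covariance $\int e^{i\omega^T(x-x')}\psi(\omega)\,d\omega$, where $\psi(\omega)\asymp(1+|\omega|^2)^{-m_0}$, $m_0=\nu+d/2$ and $\nu>0$.
\item[(C3)] $\Phi(x)=\int e^{i\omega^Tx/\ell}\phi(\omega)\,d\omega$, where $\ell=n^{-a}$ and $0\le a<1/(2\nu+d)$. Here $\phi$ is a fixed even density such that, for some $\beta,\tau_1,\tau_2>0$,
\[
\phi(\omega)\gtrsim e^{-\tau_1|\omega|^\beta},\qquad \int e^{2\tau_2|\omega|^\beta}\phi(\omega)\,d\omega<\infty .
\]
\item[(C4)] The $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, independent of $Z$.
\end{enumerate}

A fixed lengthscale of any size is the case $a=0$. The squared exponential kernel has $\beta=2$, and every rational quadratic kernel $(1+|x|^2)^{-\alpha}$, $\alpha>0$, has $\beta=1$. Throughout, $\theta=\min(\beta,1)$.

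We say that $\Omega$ \emph{has a corner} if there are $x_0\in\Omega$ and a unit vector $v$ with $v^T(x-x_0)\ge c|x-x_0|$ for all $x\in\Omega$. Every polytope has one. We call $\Omega$ \emph{round} if it is a union of closed balls of one fixed radius, as is the case when its boundary is $C^2$. We consider two types of designs.

\begin{enumerate}
\item[(D1)] (Space-filling) $h_n\lesssim n^{-1/d}$, and one of the following holds. Either $\Omega$ has a corner and the design is quasi-uniform, that is, $\min_{i\ne j}|x_i-x_j|\gtrsim n^{-1/d}$. Or every design point is at distance $\gtrsim n^{-1/d}$ from $\partial\Omega$.
\item[(D2)] (Random) The $x_i$ are i.i.d.\ from a fixed distribution $P$ whose density is bounded above and away from zero on $\Omega$. They are independent of $Z$ and the noise.
\end{enumerate}

Under (D2), our statements hold on an event that depends only on the design and whose probability tends to one.

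\begin{definition}[Bandwidth of a nugget]
For $k>0$ let
\[
q(k)=\min\{(\ell k)^\beta,k\},\qquad L(k)=k\log\bigl(1+(\ell k)^\beta/k\bigr).
\]
For $\mu<n$, the bandwidth $k(\mu)$ is the solution of $\mu=ne^{-2L(k)}$. For $\mu\ge n$, put $k(\mu)=0$. A sequence $k=k_n$ is \emph{admissible} if $n^{a+\eta}\le k\le n^{1/d-\eta}$ for some fixed $\eta>0$ and all large $n$.
\end{definition}

Smaller nuggets have larger bandwidths. The sequence $k_n^*=n^{1/(2\nu+d)}$ is admissible. Admissibility is preserved under multiplication by constants and by powers of $\log n$.

\begin{definition}[Critical bandwidth]
Let $\cB(k)$ be the set of entire functions $g$ on $\mathbb{C}^d$ that are real on $\RR^d$ and satisfy $|g(z)|\le\exp(q(k)+k|\im z|)$. Its Nikolskii constant is
\[
\Lambda(k)=\sup\{\|g\|_2^{-2}:\ g\in\cB(k),\ \|g\|_\infty=1\}.
\]
Under (D1), the critical bandwidth $\kappa_n$ is the solution of $\kappa\, q(\kappa)=n^{1/d}$. Under (D2), it is $\kappa_n=\sup\{k:\Lambda(k)\le n/\log^2n\}$.
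\end{definition}

\section{Rates of convergence for infinitely oversmoothed Gaussian process regression}\label{sec:gp}

We first confirm that $\rho_n$ is the right benchmark. The lower bound of \citet{WJ} assumes $\nu>d/2$ and a condition on eigenfunctions, whereas we need every $\nu>0$. A standard argument with bump functions gives the following; see Appendix~\ref{app:bench}.

\begin{proposition}\label{prop:bench}
Under Conditions (C1), (C2) and (C4), every predictor $\hat f$ on every fixed design of size $n$ satisfies $\EE\|Z-\hat f\|_2^2\gtrsim\rho_n$.
\end{proposition}

The next proposition, proved in Appendix~\ref{app:nik}, shows how the shape of $\Omega$ enters.

\begin{proposition}\label{prop:nik}
Suppose Conditions (C1) and (C3) hold and $k$ is admissible. Then
\[
k^dq(k)\lesssim\Lambda(k)\lesssim k^dq(k)^d .
\]
Moreover, $\Lambda(k)\asymp k^dq(k)^\gamma$, with $\gamma=d$ if $\Omega$ has a corner and $\gamma=1$ if $\Omega$ is round. Under both (D1) and (D2), $\kappa_n$ is admissible.
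\end{proposition}

Our main theorem describes the error as a function of the nugget. Below the critical bandwidth there is the usual trade-off between bias and variance. Slightly above it the error exceeds every power of $n$, and it stays so for all smaller nuggets. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Error as a function of the nugget]\label{thm:main}
Suppose Conditions (C1)--(C4) hold, and the design satisfies (D1) or (D2). There are constants $c_0,C_0>0$ such that the following statements hold, with $\bar\kappa_n=\kappa_n(\log n)^{C_0}$.
\begin{enumerate}
\item Let $k$ be admissible. Then $\cR(\mu)\gtrsim k^{-2\nu}$ if $k(\mu)\le k$, and $\cR(\mu)\gtrsim k^d/n$ if $k(\mu)\ge k$. If $k(\mu)=k\le c_0\kappa_n$, then
\[
\cR(\mu)\asymp k^{-2\nu}+k^d/n .
\]
\item With probability tending to one, $\|Z-\hat f_\mu\|_2\ge n^{\log n}$ simultaneously for all $\mu$ with $k(\mu)\ge\bar\kappa_n$.
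\item We have
\begin{equation}\label{eq:best}
\rho_n+\bar\kappa_n^{-2\nu}\lesssim\inf_{\mu>0}\cR(\mu)\lesssim\rho_n+\kappa_n^{-2\nu}.
\end{equation}
In addition, $\inf_{\mu>0}\|Z-\hat f_\mu\|_2^2\gtrsim\bar\kappa_n^{-2\nu}$ with probability tending to one.
\end{enumerate}
Under (D1), the upper bounds use only the condition $h_n\lesssim n^{-1/d}$.
\end{theorem}

In the last assertion of part 3, the infimum is taken after $Z$ and the data are drawn. That bound therefore applies when the nugget is chosen by maximum likelihood, by cross validation, or by any other rule. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[The limit of robustness]\label{cor:thr}
Suppose Conditions (C1)--(C4) hold, and let
\[
\theta_a=\min\{1,\ \beta(1-a(2\nu+d))\},\qquad\text{so that }\theta_0=\theta .
\]
\begin{enumerate}
\item Under (D1), $\inf_\mu\cR(\mu)\asymp\rho_n$ if and only if $\nu\ge\theta_ad/2$. In this setting put $\gamma=d$.
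\item Under (D2), suppose that $\Omega$ has a corner ($\gamma=d$) or is round ($\gamma=1$). Then $\inf_\mu\cR(\mu)\asymp\rho_n$ if $\nu>\theta_a\gamma/2$. If $\nu=\theta_a\gamma/2$, this holds up to a power of $\log n$.
\item In either setting, if $\nu<\theta_a\gamma/2$, then $\inf_\mu\cR(\mu)\ge n^{\delta}\rho_n$ for some $\delta>0$. If also $a=0$, then $\inf_\mu\cR(\mu)$ equals $n^{-2\nu/(d+\theta\gamma)}$ up to powers of $\log n$.
\item In either setting, $\cR(\mu_n)\lesssim\rho_n$ forces $k(\mu_n)\asymp k_n^*$. For $a=0$ this means $\log(1/\mu_n)\asymp n^{\beta/(2\nu+d)}$ if $\beta\le1$, and $\log(1/\mu_n)\asymp n^{1/(2\nu+d)}\log n$ if $\beta>1$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $Z$ have an exponential covariance ($\nu=1/2$), and let it be observed on a grid in a square. The optimal rate is $n^{-1/3}$. With a squared exponential kernel of fixed lengthscale, the best nugget gives $n^{-1/4}$ up to logarithms. With lengthscale $n^{-a}$, $0\le a<1/3$, the optimal rate is attained exactly when $a\ge1/4$.
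\end{example}

The upper bound in \eqref{eq:best} can be attained without knowing $\nu$.

\begin{corollary}[Data-driven nugget]\label{cor:adapt}
In the setting of Theorem~\ref{thm:main}, let $\hat\mu$ minimize Mallows' criterion
\[
\|Y-\hat f_\mu\|_n^2+2\sigma^2n^{-1}\tr\bigl(R(R+\mu I_n)^{-1}\bigr)
\]
over those $\mu$ for which $k(\mu)\in\{1,2,4,\dots\}$ and $k(\mu)\le c_0\kappa_n$. The constant $c_0$ does not depend on $\psi$, and $\EE\|Z-\hat f_{\hat\mu}\|_2^2\lesssim\rho_n+\kappa_n^{-2\nu}$.
\end{corollary}

Finally, the loss below the threshold can be avoided by the choice of design. The proof is in Appendix~\ref{app:design}.

\begin{theorem}[Designs that restore robustness]\label{thm:design}
For every $\Omega$ satisfying Condition (C1) there is a sequence of designs, depending only on $\Omega$ and possibly containing repeated points, with the following property. Whenever Conditions (C2)--(C4) hold and $k(\mu_n)\asymp k_n^*$, we have $\cR(\mu_n)\asymp\rho_n$. On a cube, i.i.d.\ points from the product arcsine distribution have this property with probability tending to one.
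\end{theorem}

\section{Relationship with kernel ridge regression}\label{sec:krr}

Suppose now that $y_i=f(x_i)+\epsilon_i$ for a deterministic $f$. Then \eqref{eq:pred} is kernel ridge regression with regularization parameter $\lambda=\mu/n$. \citet{WJ} observed that a process satisfying (C2) and a deterministic function of smoothness $\nu$ lead to the same rate and the same tuning. This correspondence persists for our kernels, on both sides of the threshold. Let $C^\nu$ be the H\"older--Zygmund space on $\RR^d$, and put
\[
\cR_K(\mu)=\sup_{\|f\|_{C^\nu}\le1}\EE\|f-\hat f_\mu\|_2^2 .
\]

\begin{theorem}[Kernel ridge regression]\label{thm:krr}
Let $\nu>0$ and suppose Conditions (C1), (C3) and (C4) hold.
\begin{enumerate}
\item Part 1 of Theorem~\ref{thm:main}, the bounds \eqref{eq:best} and Corollary~\ref{cor:thr} hold for $\cR_K$, under the same conditions on the design and the region. So does the upper bound in Theorem~\ref{thm:design}. Part 2 of Theorem~\ref{thm:main} holds with any fixed bounded $f$ in place of $Z$.
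\item Under (D2), if $f\in H^\nu(\RR^d)$ and $k(\mu)=\min(k_n^*,c_0\kappa_n)$, then $\|f-\hat f_\mu\|_2^2=O_{\mathbb P}(\rho_n+\kappa_n^{-2\nu})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:krr}. Recall that $\rho_n$ is the minimax rate for smoothness $\nu$ \citep{Stone}. Consider the squared exponential kernel with a fixed lengthscale and uniformly distributed inputs. On a cube it attains this rate for $\nu>d/2$ and misses it for $\nu<d/2$. On a ball the dividing value is $\nu=1/2$, in every dimension.

\section{Conclusions and discussion}\label{sec:con}

For kernels whose spectra decay like $\exp(-c|\omega|^\beta)$, robustness to oversmoothing holds only above a threshold on the true smoothness. With a fixed lengthscale, the threshold grows linearly in $\beta$ up to $\beta=1$ and is constant afterwards. It depends on how the design meets the boundary, and it disappears for suitable designs.

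Some questions remain. We have not identified the power of $\log n$ in the best rate below the threshold, nor whether a logarithm is lost at the threshold for random designs. Our lengthscale is deterministic, so the lower bounds do not cover a lengthscale estimated from the data. Finally, the results concern the predictor in exact arithmetic. The optimal nuggets are exponentially small, and computing \eqref{eq:pred} with them requires extended precision or a stable change of basis.

\begin{thebibliography}{99}
\bibitem[Adcock and Shadrin(2023)]{AS} Adcock, B. and Shadrin, A. (2023). Fast and stable approximation of analytic functions from equispaced samples via polynomial frames. \emph{Constr. Approx.}, 57.
\bibitem[Arcang\'eli et al.(2007)]{ALT} Arcang\'eli, R., L\'opez de Silanes, M. C., and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.}, 107.
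\bibitem[Barthelm\'e et al.(2023)]{BATU} Barthelm\'e, S., Amblard, P.-O., Tremblay, N., and Usevich, K. (2023). Gaussian process regression in the flat limit. \emph{Ann. Statist.}, 51.
\bibitem[Borwein and Erd\'elyi(1995)]{BE} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\bibitem[Cohen et al.(2013)]{CDL} Cohen, A., Davenport, M. A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13.
\bibitem[Coppersmith and Rivlin(1992)]{CR} Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.}, 23.
\bibitem[Ditzian and Prymak(2016)]{DP} Ditzian, Z. and Prymak, A. (2016). On Nikol'skii inequalities for domains in $\RR^d$. \emph{Constr. Approx.}, 44.
\bibitem[Eberts and Steinwart(2013)]{ES} Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7.
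\bibitem[Hamm and Steinwart(2021)]{HS} Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.}, 49.
\bibitem[Karvonen and Oates(2026)]{KO} Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.
\bibitem[Kiefer and Wolfowitz(1960)]{KW} Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12.
\bibitem[Kneip(1994)]{Kneip} Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.}, 22.
\bibitem[Kosloff and Tal-Ezer(1993)]{KT} Kosloff, D. and Tal-Ezer, H. (1993). A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction. \emph{J. Comput. Phys.}, 104.
\bibitem[Lin and Reimherr(2024)]{LR} Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. \emph{International Conference on Machine Learning}.
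\bibitem[Madych and Nelson(1992)]{MN} Madych, W. R. and Nelson, S. A. (1992). Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory}, 70.
\bibitem[Oliveira(2010)]{Oli} Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15.
\bibitem[Platte and Driscoll(2005)]{PD} Platte, R. B. and Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.}, 43.
\bibitem[Platte et al.(2011)]{PTK} Platte, R. B., Trefethen, L. N., and Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.}, 53.
\bibitem[Qaqish et al.(2026)]{QBL} Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
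\bibitem[Rieger and Zwicknagl(2014)]{RZ} Rieger, C. and Zwicknagl, B. (2014). Improved exponential convergence rates by oversampling near the boundary. \emph{Constr. Approx.}, 39.
\bibitem[Sanz-Alonso(2026)]{SA} Sanz-Alonso, D. (2026). Non-asymptotic analysis of Mat\'ern regression: The roles of target and kernel lengthscales. arXiv:2608.22553.
\bibitem[Sollich(2002)]{Sollich} Sollich, P. (2002). Gaussian process regression with mismatched models. \emph{Advances in Neural Information Processing Systems}, 14.
\bibitem[Stein(1999)]{Stein} Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.
\bibitem[Stone(1982)]{Stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.
\bibitem[Tuo and Wang(2020)]{TW} Tuo, R. and Wang, W. (2020). Kriging prediction with isotropic Mat\'ern correlations: Robustness and experimental designs. \emph{J. Mach. Learn. Res.}, 21.
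\bibitem[van der Vaart and van Zanten(2009)]{VZ09} van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37.
\bibitem[van der Vaart and van Zanten(2011)]{VZ11} van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.}, 12.
\bibitem[Wang and Jing(2022)]{WJ} Wang, W. and Jing, B.-Y. (2022). Gaussian process regression: Optimality, robustness, and relationship with kernel ridge regression. \emph{J. Mach. Learn. Res.}, 23. arXiv:2104.09778.
\end{thebibliography}

\appendix

\section{Reproducing kernel Hilbert space and notation}\label{app:rkhs}

The reproducing kernel Hilbert space $\cH$ of $\Phi$ on $\RR^d$ consists of the real functions $g(x)=\int e^{i\omega^Tx}\hat g(\omega)\,d\omega$ with
\[
\|g\|_\cH^2=\int\frac{|\hat g(\omega)|^2}{\ell^d\phi(\ell\omega)}\,d\omega<\infty .
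\]
Condition (C3), together with the Cauchy--Schwarz inequality and Plancherel's theorem, gives
\begin{align}
&\int|\hat g(\omega)|e^{\tau_2|\ell\omega|^\beta}d\omega\lesssim\|g\|_\cH,\label{eq:F1}\\
&\|g\|_\cH\lesssim\ell^{-d/2}e^{\tau_1(\ell K)^\beta}\|g\|_{L_2(\RR^d)}\quad\text{if $\hat g$ is supported in }\{|\omega|\le K\}.\label{eq:F2}
\end{align}

Let $\lambda=\mu/n$ and $\|g\|_\mu^2=\|g\|_n^2+\lambda\|g\|_\cH^2$. Write $\hat f_\mu=S_\mu Y$. When $S_\mu$ is applied to a function, it acts on the vector of its values at the design. By the representer theorem, $\langle S_\mu y,g\rangle_\mu=\langle y,g\rangle_n$ for all $g\in\cH$. Consequently
\begin{equation}\label{eq:S}
\|S_\mu y\|_\mu\le\|y\|_n,\qquad\|g-S_\mu g\|_\mu\le\sqrt\lambda\,\|g\|_\cH\quad(g\in\cH).
\end{equation}
We regard $S_\mu$ as an operator from Euclidean $\RR^n$ to $L_2(\Omega)$. With $e_\omega(x)=e^{i\omega^Tx}$ and the Hilbert--Schmidt norm $\|\cdot\|_{HS}$,
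\begin{equation}\label{eq:bv}
\cR(\mu)=\int\|e_\omega-S_\mu e_\omega\|_2^2\,\psi(\omega)\,d\omega+\sigma^2\|S_\mu\|_{HS}^2 .
\end{equation}

The derivatives of $\log q$ and $\log L$ with respect to $\log k$ lie between $\theta$ and $\max(\beta,1)$. Hence, for $t\ge1$,
\begin{equation}\label{eq:grow}
t^\theta\le\frac{q(tk)}{q(k)},\ \frac{L(tk)}{L(k)}\le t^{\max(\beta,1)}.
\end{equation}
Also $L(k)\ge q(k)\log2$. For admissible $k$ we have $q(k)\ge n^{\eta\theta}$, so every power of $n$ is $e^{o(q(k))}$. We use these facts without further comment.

The classes $\cB(k)$ increase with $k$, and a product of $J$ members of $\cB(k)$ lies in $\cB(J^{1/\theta}k)$. By the Paley--Wiener--Schwartz and Phragm\'en--Lindel\"of theorems, $\cB(k)$ is also the set of real functions that are bounded by $e^{q(k)}$ on $\RR^d$ and have spectrum in $\{|\omega|\le k\}$.

Let $\cP_N$ denote the polynomials of total degree at most $N$. We use the following classical inequalities for a univariate $p\in\cP_N$, with norms taken on $[-1,1]$ \citep{BE}.
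\begin{itemize}
\item Markov: $\|p'\|_{L_s}\le CN^2\|p\|_{L_s}$ for $s\in\{2,\infty\}$.
\item Bernstein: $|p'(t)|\le N(1-t^2)^{-1/2}\|p\|_{L_\infty}$ for $|t|<1$.
\item Chebyshev--Bernstein: $|p(z)|\le|z+\sqrt{z^2-1}|^N\|p\|_{L_\infty}$ for $z\in\mathbb C$, with the branch for which the modulus is at least one.
\end{itemize}

Finally, for an integer $N$, let $\chi_1,\dots,\chi_N$ be $L_2$-normalized translates of a dilate of a fixed smooth bump. We take their supports to be disjoint, contained in $\Omega$, and of diameter $\asymp N^{-1/d}$. Every $\chi$ in their span satisfies
\begin{equation}\label{eq:bump}
\|\chi\|_{H^{s}(\RR^d)}\lesssim N^{s/d}\|\chi\|_2\qquad(s\ge0\text{ fixed}).
\end{equation}
For integer $s$ this follows from the disjoint supports, and for other $s$ by interpolation.

\section{Proof of Proposition \ref{prop:bench}}\label{app:bench}

Take $N\asymp(k_n^*)^d$. The reproducing kernel Hilbert space norm $\|\cdot\|_Z$ of $Z$ is equivalent to the norm of $H^{m_0}(\RR^d)$, so $\|\chi_j\|_Z^2\lesssim n$ by \eqref{eq:bump}. At least half of the supports contain at most $2n/N$ design points. For these $j$, we have $\sum_i\chi_j(x_i)^2\lesssim n$.

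For any $w\in\RR^n$, write
\[
1=\Bigl(\langle\chi_j,\chi_j\rangle-\sum_iw_i\chi_j(x_i)\Bigr)+\sum_iw_i\chi_j(x_i).
\]
The first term is at most $\|\chi_j\|_Z$ times the standard deviation of $\langle Z,\chi_j\rangle-\sum_iw_iZ(x_i)$. The Cauchy--Schwarz inequality therefore gives
\[
1\le\EE\bigl(\langle Z,\chi_j\rangle-w^TY\bigr)^2\Bigl(\|\chi_j\|_Z^2+\sigma^{-2}\sum_i\chi_j(x_i)^2\Bigr).
\]
The best predictor of $\langle Z,\chi_j\rangle$ is linear in $Y$, so $\EE\langle Z-\hat f,\chi_j\rangle^2\gtrsim1/n$ for these $j$. Bessel's inequality yields $\EE\|Z-\hat f\|_2^2\gtrsim N/n\asymp\rho_n$.\qed

\section{Proof of Proposition \ref{prop:nik}}\label{app:nik}

By Condition (C1), every point of $\Omega$ is the vertex of a cone contained in $\Omega$, with a fixed aperture and a fixed radius $r_0\le1$. The following lemma is proved in Appendix~\ref{app:markov}.

\begin{lemma}\label{lem:markov}
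Let $k$ be admissible, $q=q(k)$, $r=r_0q/k$ and $g\in\cB(k)$.
\begin{enumerate}
\item[(i)] The Taylor polynomial of $g$ of degree $\lceil10q\rceil$ at any $x_0\in\RR^d$ differs from $g$ by at most $e^{-q}$ on the ball of radius $r$ about $x_0$.
\item[(ii)] For $s\in\{2,\infty\}$ and each fixed multi-index $\alpha$, $\|D^\alpha g\|_s\lesssim(kq)^{|\alpha|}(\|g\|_s+e^{-q})$.
\item[(iii)] If $\|g\|_\infty=1$, then $|g|\ge3/4$ on some ball of radius $c/(kq)$ contained in $\Omega$.
\end{enumerate}
\end{lemma}

\paragraph{Upper bounds.} Part (iii) gives $\Lambda(k)\lesssim(kq)^d$. This also settles the round case when $d=1$.

Let $d\ge2$, let $\Omega$ be a union of balls of radius $2b$, and let $g\in\cB(k)$ satisfy $|g(x_0)|=\|g\|_\infty=1$. Then $x_0$ lies on the boundary of a ball of radius $b$ contained in $\Omega$. Restrict $g$ to a great circle of this sphere, parametrized by the angle $t$. The resulting entire function is bounded by $1$ for real $t$, and by $e^{Ck}$ for $|\im t|\le1$. By the three lines theorem it is bounded by $e^{Ck|\im t|}$ in this strip. Cauchy's estimate on discs of radius $1/k$ then bounds its derivative by $Ck$.

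It follows that $|g|\ge3/4$ on a spherical cap of radius $c/k$ about $x_0$. By part (ii), $|g|\ge1/2$ down to a depth $c/(kq)$ below this cap. Hence $\|g\|_2^2\gtrsim1/(k^dq)$.

\paragraph{Lower bounds.} With $\sinc t=\sin t/t$, consider the entire function
\[
G_k(t)=\sinc\Bigl(k\sqrt{t(t+q/k)}\Bigr),
\]
which is a shifted form of the transform of the Kaiser window. For $w\in\mathbb C$ and $b>0$, one of the two square roots of $w^2-b^2$ lies within distance $b$ of $w$. Since $|\sinc z|\le e^{|\im z|}$, we get $|G_k(t)|\le\exp(q/2+k|\im t|)$. Moreover,
\begin{equation}\label{eq:peak}
G_k(0)=1,\qquad|G_k(t)|\le\min\{1,(kqt)^{-1/2}\}\quad(t>0).
\end{equation}
Choose $x_0\in\Omega$ and a unit vector $v$ such that $v^T(x-x_0)\ge0$ on $\Omega$, taking a corner if there is one. Then
\begin{equation}\label{eq:gk}
g_k(x)=G_k(v^T(x-x_0))
\end{equation}
belongs to $\cB(k)$, and $\|g_k\|_\infty=g_k(x_0)=1$.

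At a corner, \eqref{eq:peak} gives $\|g_k^{d+1}\|_2^2\lesssim(kq)^{-d}$. In general, complete $v$ to an orthonormal basis $v,v_2,\dots,v_d$. The function $g_k(x)^2\prod_{j\ge2}\sinc(kv_j^T(x-x_0))$ has squared $L_2(\Omega)$ norm $\lesssim(kq)^{-1}k^{1-d}$. Both functions lie in $\cB(Ck)$ and have supremum norm one. Replacing $k$ by $k/C$ proves the lower bounds.

\paragraph{Admissibility of $\kappa_n$.} Recall that $a<1/d$, and take $\eta>0$ small. At $k=n^{a+\eta}$ we have $kq(k)\le n^{a+(1+\beta)\eta}\le n^{1/d-\eta}$. At $k=n^{1/d-\eta}$ we have $q(k)\ge(\ell k)^\theta$, so $k^dq(k)\ge n^{1+\eta}$. By monotonicity and the bounds on $\Lambda$, both definitions place $\kappa_n$ between these two values.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We need three lemmas. The first compares balls of $\cH$ with the classes $\cB(k)$. The second is a norming inequality in the spirit of \citet{MN}. They are proved in Appendices~\ref{app:compare} and~\ref{app:norming}.

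\begin{lemma}\label{lem:compare}
There is a constant $C_1$ such that the following hold for admissible $k$.
\begin{enumerate}
\item[(i)] For $g\in\cB(k)$ there is $\tilde g\in\cH$ with $\|g-\tilde g\|_\infty\le e^{-q(k)}$ and $\|\tilde g\|_\cH\le e^{L(C_1k)}$.
\item[(ii)] If $\|g\|_\cH\le e^{L(k)}$, there is $p\in\cP_{C_1k}$ with $\|g-p\|_\infty\le e^{-q(k)}$.
\item[(iii)] If $\|g\|_\cH\le e^{L(k)}$ and $\|g\|_\infty=1$, there is $\tilde g\in\cB(C_1k)$ with $\|\tilde g\|_\infty=1$ and $\|g-\tilde g\|_\infty\le e^{-q(k)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:norming}
If $h_n\le n^{-1/d}\log n$ and $k$ is admissible, then every $g\in\cH$ satisfies
\[
\|g\|_\infty\le\max\Bigl\{e^{-L(k)}\|g\|_\cH,\ e^{q(k)/2}\max_i|g(x_i)|\Bigr\}.
\]
\end{lemma}

The third is a special case of Lemma 1 of \citet{Oli}. The bound does not involve the dimension, so it extends to separable Hilbert spaces by projection.

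\begin{lemma}\label{lem:oli}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_1\|^2\le M$ almost surely and $\|\EE\,\xi_1\otimes\xi_1\|\le1$. Then
\[
\Bigl\|\frac1n\sum_i\xi_i\otimes\xi_i-\EE\,\xi_1\otimes\xi_1\Bigr\|\le\frac12
\]
with probability at least $1-4n^2e^{-cn/M}$, where $c$ is an absolute constant.
\end{lemma}

\paragraph{Step 1: Three properties of the design.} We show that, for a small $c_0$,
\begin{enumerate}
\item[(P1)] $h_n\le n^{-1/d}\log n$;
\item[(P2)] $\|g\|_2\lesssim\|g\|_n+e^{-L(2c_0\kappa_n)}\|g\|_\cH$ for all $g\in\cH$;
\item[(P3)] there is $g\in\cB(C\kappa_n)$ with $\|g\|_\infty=1$ such that $|g(x_i)|>1/2$ for at most $\log^3n$ indices $i$.
\end{enumerate}
In this step, $k=2c_0\kappa_n$ and $k'=C_1k$.

\emph{Case (D1).} Property (P1) is immediate. For (P2), normalize $\|g\|_\infty=1$. If $\|g\|_\cH>e^{L(k)}$ there is nothing to prove. Otherwise take $\tilde g\in\cB(k')$ from Lemma~\ref{lem:compare}(iii), and fix an integer $m>d/2$. Since $h_n\lesssim n^{-1/d}$, the sampling inequality of \citet{ALT} gives
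\[
\|\tilde g\|_2\lesssim h_n^m\|\tilde g\|_{H^m(\Omega)}+\|\tilde g\|_n .
\]
If $2C_1c_0\le1$, then $h_nk'q(k')\lesssim c_0$. For small $c_0$, Lemma~\ref{lem:markov}(ii) lets us absorb the first term, so $\|\tilde g\|_2\le C\|\tilde g\|_n+e^{-q(k')}$. By Lemma~\ref{lem:markov}(iii), $\|\tilde g\|_2\ge n^{-C}$. The exponentially small errors are therefore negligible, and $\|g\|_2\lesssim\|g\|_n$.

For (P3), take $g=g_{C\kappa_n}$ from \eqref{eq:gk}, with $C\ge1$. By \eqref{eq:peak}, $|g(x)|>1/2$ implies $v^T(x-x_0)\le4n^{-1/d}/C$. At a corner, this set has diameter $\lesssim n^{-1/d}$, so it contains $O(1)$ points of a quasi-uniform design. Under the second alternative in (D1), it contains no design point once $C$ is large.

\emph{Case (D2).} By the cone condition, each ball of radius $\frac12n^{-1/d}\log n$ centered in $\Omega$ has probability $\gtrsim(\log n)^d/n$. If $d\ge2$, a union bound over a cover of $\Omega$ by $O(n)$ such balls shows that (P1) holds with probability tending to one. If $d=1$, the same argument with radius $Cn^{-1}\log n$ gives $h_n\le 2Cn^{-1}\log n$. This is equally good, because (P1) enters only through Lemma~\ref{lem:norming}, whose proof uses only that $h_nk\to0$ for admissible $k$.

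For (P2), equip $\cH$ with the norm
\[
\|g\|_*^2=\|g\|_{L_2(P)}^2+e^{-2L(k)}\|g\|_\cH^2,
\]
and take $c_0$ so small that $k'<\kappa_n$. Let $\|g\|_\infty=1$. If $\|g\|_\cH>e^{L(k)}$, then $\|g\|_*\ge1$. Otherwise Lemma~\ref{lem:compare}(iii) and $\Lambda(k')\le n/\log^2n$ give $\|g\|_*^2\gtrsim\log^2n/n$. Thus the representers $\xi_x$ of the point evaluations in this norm satisfy $\|\xi_x\|_*^2\lesssim n/\log^2n$ for $x\in\Omega$. By Lemma~\ref{lem:oli}, with probability tending to one,
\[
\|g\|_n^2\ge\|g\|_{L_2(P)}^2-\tfrac12\|g\|_*^2\qquad\text{for all }g\in\cH .
\]
This implies (P2).

For (P3), note that $\Lambda(2\kappa_n)>n/\log^2n$. So there is a nonrandom $g\in\cB(2\kappa_n)$ with $\|g\|_\infty=1$ and $\|g\|_2^2\le\log^2n/n$. The expected number of indices with $|g(x_i)|>1/2$ is $O(\log^2n)$, and (P3) holds with probability $1-O(1/\log n)$.

From now on the design is fixed and has these properties. Note that $c_0$ does not depend on $\psi$.

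\paragraph{Step 2: Upper bound.} Let $k=k(\mu)$ be admissible, so that $\sqrt\lambda=e^{-L(k)}$, and let $q=q(k)$. In this step we assume only that
\begin{equation}\label{eq:stable}
\|g\|_2\lesssim\|g\|_\mu\qquad(g\in\cH).
\end{equation}
This follows from (P2) when $k\le c_0\kappa_n$.

Choose $c_1$ with $L(C_1c_1k)\le L(k)/2$. Let $g\in\cB(c_1k)$, and let $\tilde g$ be as in Lemma~\ref{lem:compare}(i). For any function $f$,
\[
f-S_\mu f=(f-\tilde g)+(\tilde g-S_\mu\tilde g)-S_\mu(f-\tilde g).
\]
By \eqref{eq:S} and \eqref{eq:stable},
\begin{equation}\label{eq:bias}
\|f-S_\mu f\|_2+\|f-S_\mu f\|_n\lesssim\|f-g\|_2+\|f-g\|_n+e^{-cq}.
\end{equation}
Apply this to $f=\cos(\omega^T\cdot)$ and $f=\sin(\omega^T\cdot)$, with $g=f$ if $|\omega|\le c_1k$ and $g=0$ otherwise. By Condition (C2), the first term of \eqref{eq:bv} is $\lesssim k^{-2\nu}$.

Next let $g=S_\mu\epsilon$, where $\epsilon$ is the noise vector. Since $\|g\|_\cH\le e^{L(k)}\|g\|_\mu$, Lemma~\ref{lem:compare}(ii) gives $p\in\cP_{C_1k}$ with $\|g-p\|_\infty\le e^{-q}\|g\|_\mu$. Let $\Pi$ be the orthogonal projection of $\RR^n$ onto the value vectors of $\cP_{C_1k}$. Its rank is $O(k^d)$, and
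\[
\|g\|_\mu^2=\langle\epsilon,g\rangle_n\le\bigl(2\|\Pi\epsilon\|_n+e^{-q}\|\epsilon\|_n\bigr)\|g\|_\mu .
\]
Hence $\EE\|S_\mu\epsilon\|_\mu^2\lesssim k^d/n$. Both estimates also apply to the empirical norm, and we conclude that
\begin{equation}\label{eq:upper}
\cR(\mu)+\EE\|Z-\hat f_\mu\|_n^2\lesssim k^{-2\nu}+k^d/n .
\end{equation}

\paragraph{Step 3: Lower bound for large nuggets.} Let $k$ be admissible. If $k(\mu)\le k$, then $\|\hat f_\mu\|_\cH\le e^{L(k)}\|Y\|_n$ by \eqref{eq:S}. Lemma~\ref{lem:compare}(ii) gives, for all such $\mu$ at once,
\begin{equation}\label{eq:width}
\|Z-\hat f_\mu\|_2\ge\inf_{p\in\cP_{C_1k}}\|Z-p\|_2-Ce^{-q(k)}\|Y\|_n .
\end{equation}
Take $N=2\dim\cP_{C_1k}\asymp k^d$ bumps. Their span contains a subspace of dimension $N/2$ that is orthogonal to $\cP_{C_1k}$. For $\chi$ in the span, Condition (C2) and \eqref{eq:bump} give
\[
\operatorname{Var}\langle Z,\chi\rangle\gtrsim\|\chi\|_{H^{-m_0}(\RR^d)}^2\ge\frac{\|\chi\|_2^4}{\|\chi\|_{H^{m_0}(\RR^d)}^2}\gtrsim k^{-2m_0}\|\chi\|_2^2 .
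\]
So the square of the infimum in \eqref{eq:width} stochastically dominates $ck^{-2m_0}$ times a chi-squared variable with $N/2$ degrees of freedom. As $\EE\|Y\|_n^2\lesssim1$, with probability tending to one,
\begin{equation}\label{eq:large}
\inf_{\mu:\,k(\mu)\le k}\|Z-\hat f_\mu\|_2^2\gtrsim k^{-2\nu}.
\end{equation}
In particular, $\cR(\mu)\gtrsim k^{-2\nu}$ for these $\mu$.

\paragraph{Step 4: Small nuggets reproduce $\cB(k)$.} We claim that there is $C_2$ with the following property. For admissible $k$ and $g\in\cB(k)$, there is $y\in\RR^n$ such that
\begin{equation}\label{eq:repro}
\max_i|y_i-g(x_i)|\le e^{-q(k)},\qquad\|S_\mu y-g\|_\infty\le2e^{-q(k)}\quad\text{whenever }k(\mu)\ge C_2k .
\end{equation}
Let $y$ be the value vector of the function $\tilde g$ in Lemma~\ref{lem:compare}(i). Put $K=C_2k$ and $w=\tilde g-S_\mu\tilde g$. By \eqref{eq:S},
\[
\|w\|_\cH\le\|\tilde g\|_\cH,\qquad\max_i|w(x_i)|\le\sqrt n\,e^{-L(K)}\|\tilde g\|_\cH .
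\]
Since $q(K)/2\le0.73L(K)$, Lemma~\ref{lem:norming} at bandwidth $K$ gives $\|w\|_\infty\le e^{-L(K)/4+L(C_1k)}$. This is at most $e^{-q(k)}$ for large $C_2$, which proves the claim.

Now let $k(\mu)\ge k$, and fix a cube $Q_0\subset\Omega$. The orthonormal tensor sine basis of $L_2(Q_0)$ has $\gtrsim k^d$ members $s_j$ in $\cB(k/C_2)$, and they are uniformly bounded on $\RR^d$. For each of them, \eqref{eq:repro} gives $y$ with $|y|\lesssim\sqrt n$ and $\langle S_\mu y,s_j1_{Q_0}\rangle\ge1/2$. Hence
\begin{equation}\label{eq:var}
\|S_\mu\|_{HS}^2\ge\sum_j|S_\mu^*(s_j1_{Q_0})|^2\gtrsim k^d/n .
\end{equation}
Together with Steps 2 and 3, this proves part 1.

\paragraph{Step 5: The Runge phenomenon.} Let $g$ be as in (P3), let $I=\{i:|g(x_i)|>1/2\}$, and let $J=\lceil\log^5n\rceil$. Writing $x^{(1)}$ for the first coordinate of $x$, define for $t\in\RR$
\[
F_t(x)=(2g(x))^J\,\sin(x^{(1)}-t)\prod_{i\in I}\sin(x^{(1)}-x_i^{(1)}).
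\]
Then $|F_t(x_i)|\le1$ for every $i$. Also $F_t\in\cB(k_1)$, where $k_1=C(2J)^{1/\theta}\kappa_n$ is admissible.

By Lemma~\ref{lem:markov}(iii), $|2g|\ge3/2$ on a ball of radius $n^{-2}$ in $\Omega$. Each sine factor is smaller than $n^{-3}$ in modulus on at most a fraction $O(1/n)$ of this ball. Therefore, uniformly in $t$,
\[
\|F_t\|_2\gtrsim(3/2)^Jn^{-3(|I|+1)-d}\ge\exp(c\log^5n).
\]
The scalar multiples of the $F_t$ form a two-dimensional subspace $E$ of $L_2(\Omega)$.

Choose $C_0$ so that $\bar\kappa_n\ge C_2k_1$, and let $k(\mu)\ge\bar\kappa_n$. Let $U_\mu$ be the $2\times n$ matrix of $S_\mu$ followed by the orthogonal projection onto $E$, in an orthonormal basis of $E$. Each unit vector of $E$ has the form $F_t/\|F_t\|_2$. For it, \eqref{eq:repro} supplies $y$ with
\[
|y|\le2\sqrt n,\qquad\langle S_\mu y,F_t/\|F_t\|_2\rangle\ge\|F_t\|_2-1 .
\]
Hence both singular values of $U_\mu$ exceed $T=\exp(\log^3n)$. Let $\Pi_\mu=U_\mu^T(U_\mu U_\mu^T)^{-1}U_\mu$, an orthogonal projection of rank two. Then
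\begin{equation}\label{eq:amp}
\|\hat f_\mu\|_2\ge T\,|\Pi_\mu Y| .
\end{equation}

It remains to bound $|\Pi_\mu Y|$ from below for all these $\mu$ at once. By \eqref{eq:pred}, the entries of $\det(R+\mu I_n)U_\mu$ are polynomials in $\mu$ of degree less than $n$. The entries of $\Pi_\mu$ are thus rational functions of $\mu$ of degree at most $4n$, with values in $[-1,1]$. A nonconstant one takes each value at most $4n$ times, so its total variation is at most $8n$. The curve $\mu\mapsto\Pi_\mu$ therefore has length at most $8n^3$ in operator norm, and it contains an $n^{-7}$-net of size $O(n^{10})$.

Given $Z$, the vector $\Pi_\mu Y$ has a density bounded by $1/(2\pi\sigma^2)$ on a plane. So $\mathbb P(|\Pi_\mu Y|\le2n^{-6})\lesssim n^{-12}$ for each $\mu$. Moreover, $|Y|\le n$ and $\|Z\|_2\le n$ with probability $1-O(1/n)$. A union bound over the net shows that, with probability $1-O(1/n)$, we have $|\Pi_\mu Y|\ge n^{-6}$ for all $\mu$ with $k(\mu)\ge\bar\kappa_n$. By \eqref{eq:amp},
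\[
\|Z-\hat f_\mu\|_2\ge Tn^{-6}-n\ge n^{\log n}.
\]
This proves part 2.

\paragraph{Step 6: The best nugget.} Part 2 and \eqref{eq:large} with $k=\bar\kappa_n$ give the last assertion of part 3. They also give $\inf_\mu\cR(\mu)\gtrsim\bar\kappa_n^{-2\nu}$. The two lower bounds in part 1, with $k=k_n^*$, give $\inf_\mu\cR(\mu)\gtrsim\rho_n$. The upper bound in \eqref{eq:best} is \eqref{eq:upper} with $k=\min(k_n^*,c_0\kappa_n)$.\qed

\section{Proof of Corollaries \ref{cor:thr} and \ref{cor:adapt}}\label{app:cor}

\paragraph{Corollary \ref{cor:thr}.} Let $V(k)=k^dq(k)^\gamma$. Under (D1), $V(\kappa_n)=n$. Under (D2), $V(\kappa_n)\asymp n/\log^2n$ by Proposition~\ref{prop:nik}. Since $q(k_n^*)=(k_n^*)^{\theta_a}$ and $n=(k_n^*)^{2\nu+d}$,
\[
V(k_n^*)=n\,(k_n^*)^{\theta_a\gamma-2\nu}.
\]
We compare these values using \eqref{eq:grow}. If $2\nu>\theta_a\gamma$, then $\kappa_n\ge k_n^*$. If $2\nu=\theta_a\gamma$, then $\kappa_n=k_n^*$ under (D1), and this holds up to a power of $\log n$ under (D2). If $2\nu<\theta_a\gamma$, then $\kappa_n\le n^{-c}k_n^*$. For $a=0$ we have $V(k)=k^{d+\theta\gamma}$. Parts 1--3 now follow from \eqref{eq:best}.

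For part 4, suppose that $k(\mu_n)/k_n^*\to\infty$ along a subsequence. Part 1 of Theorem~\ref{thm:main}, with $k=\min\{k(\mu_n),k_n^*\log n\}$, gives $\cR(\mu_n)/\rho_n\to\infty$. If the ratio tends to zero, use $k=\max\{k(\mu_n),k_n^*/\log n\}$ instead. Finally, for $a=0$ we have $L(k)\asymp k^\beta$ if $\beta\le1$, and $L(k)\asymp k\log k$ if $\beta>1$.\qed

\paragraph{Corollary \ref{cor:adapt}.} The matrices $R(R+\mu I_n)^{-1}$ are symmetric, commute, have eigenvalues in $[0,1]$, and are totally ordered. For such a family and Gaussian noise, the risk in $\|\cdot\|_n^2$ of Mallows' choice is at most $C$ times the smallest risk in the family, plus $C/n$, uniformly in the mean vector \citep{Kneip}.

Let $\mu^*$ be a candidate with $k(\mu^*)\asymp\min(k_n^*,c_0\kappa_n)$. Applying Kneip's bound conditionally on $Z$, and then \eqref{eq:upper}, we obtain
\[
\EE\|\hat f_{\hat\mu}-\hat f_{\mu^*}\|_n^2\lesssim\rho_n+\kappa_n^{-2\nu}.
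\]
By \eqref{eq:S}, both predictors have $\cH$-norm at most $e^{L(c_0\kappa_n)}\|Y\|_n$. So (P2) gives
\[
\|\hat f_{\hat\mu}-\hat f_{\mu^*}\|_2\lesssim\|\hat f_{\hat\mu}-\hat f_{\mu^*}\|_n+e^{-cL(\kappa_n)}\|Y\|_n .
\]
The result follows from the triangle inequality and \eqref{eq:upper} for $\mu^*$.\qed

\section{Proof of Theorem \ref{thm:design}}\label{app:design}

Let $K=\lfloor(n/\log^2n)^{1/d}\rfloor$, so that $\dim\cP_K\lesssim n/\log^2n$. By the theorem of \citet{KW}, there is a probability measure $\pi$ on $\Omega$ with
\[
\|p\|_\infty^2\le\dim\cP_K\int p^2d\pi\qquad(p\in\cP_K).
\]
Let $P$ be the average of $\pi$ and the uniform distribution on $\Omega$. Then, for $p\in\cP_K$,
\[
\|p\|_\infty^2\lesssim\frac n{\log^2n}\|p\|_{L_2(P)}^2,\qquad\|p\|_2\lesssim\|p\|_{L_2(P)}.
\]
On a cube, the product arcsine distribution also satisfies both inequalities. Indeed, its density is bounded below, and its orthonormal tensor Chebyshev polynomials are bounded by $2^{d/2}$.

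By Lemma~\ref{lem:oli}, an i.i.d.\ sample from $P$ satisfies $\|p\|_2\lesssim\|p\|_n$ on $\cP_K$ with probability tending to one. For each large $n$, fix such a sample as the design.

Let $k=k(\mu_n)\asymp k_n^*$, so that $C_1k\le K$. For $g\in\cH$, Lemma~\ref{lem:compare}(ii) gives $p\in\cP_K$ with $\|g-p\|_\infty\le e^{-q(k)}\|g\|_{\mu_n}$. Hence \eqref{eq:stable} holds, and \eqref{eq:upper} gives $\cR(\mu_n)\lesssim\rho_n$. The reverse inequality is Proposition~\ref{prop:bench}.\qed

\section{Proof of Theorem \ref{thm:krr}}\label{app:krr}

The law of $Z$ enters the proof of Theorem~\ref{thm:main} in three places, and we replace each.

First consider the bias bound in Step 2. Let $\|f\|_{C^\nu}\le1$, and let $g$ be a smooth low-pass truncation of $f$ at frequency $c_1k$. Then $g$ is bounded on $\RR^d$ by a constant, so $g\in\cB(c_1k)$, and $\|f-g\|_\infty\lesssim k^{-\nu}$. Thus \eqref{eq:bias} bounds the squared bias by $Ck^{-2\nu}$.

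If instead $f\in H^\nu(\RR^d)$, the same truncation is bounded by $Ck^{d/2}$, so again $g\in\cB(c_1k)$. It satisfies $\|f-g\|_2\lesssim k^{-\nu}$, and under (D2) also $\|f-g\|_n=O_{\mathbb P}(k^{-\nu})$. With the variance bound of Step 2, this proves part 2.

Second, in Step 3 take $f=ck^{-m_0}\sum_{j\le N}\pm\chi_j$, which lies in the unit ball of $C^\nu$ for small $c$. Its squared $L_2$ distance to $\cP_{C_1k}$, averaged over the signs, is at least
\[
c^2k^{-2m_0}(N-\dim\cP_{C_1k})\gtrsim k^{-2\nu}.
\]
For some choice of signs, \eqref{eq:width} with $f$ in place of $Z$ then gives $\cR_K(\mu)\gtrsim k^{-2\nu}$ whenever $k(\mu)\le k$.

Third, Step 5 uses only that $|Y|\le n$ and $\|Z\|_2\le n$ with high probability, which is true for bounded $f$. The variance bound \eqref{eq:var} does not involve the truth. The proofs of \eqref{eq:best}, of Corollary~\ref{cor:thr} and of the upper bound in Theorem~\ref{thm:design} now apply unchanged.\qed

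\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma \ref{lem:markov}}\label{app:markov}

Fix $x_0\in\RR^d$ and a unit vector $v$. The function $G(t)=g(x_0+tv)$ is bounded by $e^{5q}$ on the complex disc $|t|\le4r$. Let $p$ be its Taylor polynomial of degree $N=\lceil10q\rceil$. Cauchy's estimates give
\[
|G-p|\le e^{5q}2^{-N}\le e^{-q}\qquad\text{on }|t|\le2r .
\]
This proves (i). It also gives $|(G-p)^{(j)}|\le j!\,r^{-j}e^{-q}$ on $[0,r]$. Since $N^2/r\asymp kq$, Markov's inequality for $p$ yields, for fixed $j$ and $s\in\{2,\infty\}$,
\begin{equation}\label{eq:seg}
\|G^{(j)}\|_{L_s[0,r]}\lesssim(kq)^j\bigl(\|G\|_{L_s[0,r]}+e^{-q}r^{1/s}\bigr).
\end{equation}

Let $\Omega_v=\{x:x+[0,r]v\subset\Omega\}$. On each line parallel to $v$, a greedy choice covers the points of $\Omega_v$ by segments of length $r$ that lie in $\Omega$ and have disjoint interiors. So \eqref{eq:seg} and Fubini's theorem give
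\[
\|\partial_v^jg\|_{L_s(\Omega_v)}\lesssim(kq)^j(\|g\|_s+e^{-q}).
\]
For each $x\in\Omega$, the set of $v$ with $x\in\Omega_v$ contains a spherical cap of fixed aperture. The map $v\mapsto\partial_v^jg(x)$ is a homogeneous polynomial of degree $j$. Its $L_s$ norm on such a cap is therefore $\gtrsim\max_{|\alpha|=j}|D^\alpha g(x)|$. Integrating the squared inequality over $v$ when $s=2$, and taking the supremum over $v$ when $s=\infty$, proves (ii).

For (iii), let $|g(x_0)|=1$ with $x_0\in\Omega$. By (ii), $|g|\ge3/4$ on the part of the cone at $x_0$ within distance $c/(kq)$ of $x_0$. This part contains a ball of comparable radius.\qed

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}

Write $q=q(k)$, $L=L(k)$ and $u=(\ell k)^\beta/k$. There are two cases.
\begin{itemize}
\item If $u\le1$, then $q=(\ell k)^\beta$ and $L\le q\le k$.
\item If $u>1$, then necessarily $\beta>1$, and $q=k$, $L=k\log(1+u)$.
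\end{itemize}

We begin with a substitution, which uses the map of \citet{KT}. Let $F$ be entire, real on $\RR^d$, and bounded by $e^{Ak}$ on the polydisc $\{\max_j|z_j|\le4\}$. Let $0<\delta\le1/4$. We claim that there is a real trigonometric polynomial $T$, with spectrum in $\{|\omega|\le C\delta k\}$, such that
\begin{equation}\label{eq:sub}
\|F-T\|_\infty\le e^{-2k},\qquad\sup_{\RR^d}|T|\le\delta^{-Ck},
\end{equation}
where $C$ depends only on $A$.

Indeed, $w\mapsto F(\delta^{-1}\arcsin(\delta w_1),\dots,\delta^{-1}\arcsin(\delta w_d))$ is holomorphic and bounded by $e^{Ak}$ on the polydisc of radius $2$. Its homogeneous Taylor term of degree $j$ is therefore bounded by $e^{Ak}(\max_l|w_l|/2)^j$. Truncate the series at degree $\lceil Ck\rceil$, and substitute $w_l=\sin(\delta x^{(l)})/\delta$. We have $|w_l|\le1$ on $\Omega$ and $|w_l|\le1/\delta$ on $\RR^d$, and \eqref{eq:sub} follows.

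\paragraph{Proof of (i).} If $u\le1$, put $T=g$ and $\delta=1$. If $u>1$, put $\delta=u^{-1/\beta}/4$ and obtain $T$ from \eqref{eq:sub} with $F=g$. In both cases $T$ has spectrum in $\{|\omega|\le C\delta k\}$, and
\[
\|T-g\|_\infty\le e^{-2k},\qquad\sup_{\RR^d}|T|\le e^{CL},\qquad(\ell\delta k)^\beta\le q .
\]
Let $w_0(x)=\prod_l\sinc^2(cx^{(l)})$, with $c$ so small that $w_0\ge1-1/e$ on the unit ball. Define
\[
w(x)=1-(1-w_0(\delta x))^{\lceil3k\rceil},\qquad\tilde g=Tw .
\]
On $\Omega$ we have $|1-w|\le e^{-3k}$ and $|T|\le2e^k$. Hence $\|g-\tilde g\|_\infty\le3e^{-2k}\le e^{-q}$.

The function $w$ has spectrum in $\{|\omega|\le C\delta k\}$, and $0\le w(x)\le\lceil3k\rceil w_0(\delta x)$. Since $1/\delta\le4k$, this gives $\|\tilde g\|_{L_2(\RR^d)}\le n^Ce^{CL}$. By \eqref{eq:F2} and \eqref{eq:grow}, $\|\tilde g\|_\cH\le e^{CL}\le e^{L(C_1k)}$ for large $C_1$.

\paragraph{Proof of (ii) and (iii).} Suppose first that $u\le1$. Let $g_1$ be the part of $g$ with frequencies $|\omega|\le Bk$. For a large constant $B$, \eqref{eq:F1} gives
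\[
\|g-g_1\|_\infty\lesssim e^{L-\tau_2B^\beta q}\le e^{-3q},\qquad|g_1(z)|\lesssim e^{q+Bk|\im z|}.
\]
Thus $g_1\in\cB(Ck)$. By Cauchy's estimates, the Taylor polynomial of $g_1$ at the origin of degree $\lceil C'k\rceil$ is within $e^{-2k}$ of $g_1$ on the unit ball, if $C'$ is large. This proves (ii) in this case.

Suppose next that $u>1$. Let $p$ be the Taylor polynomial of $g$ at the origin of degree $N-1$, where $N=\lceil Bk\rceil$. By \eqref{eq:F1} and $N!\ge(N/e)^N$,
\[
\|g-p\|_\infty\le\int|\hat g(\omega)|\frac{|\omega|^N}{N!}\,d\omega\lesssim\frac{e^L}{N!}\sup_{t>0}t^Ne^{-\tau_2(\ell t)^\beta}\le e^L\Bigl(\frac{CN}{(\ell N)^\beta}\Bigr)^{N/\beta}.
\]
Here $(\ell N)^\beta/N\ge B^{\beta-1}u$ and $\beta>1$. For large $B$, the right side is therefore at most $e^L(1+u)^{-N/\beta}\le e^{L-BL/\beta}\le e^{-3k}$. This proves (ii).

If also $\|g\|_\infty=1$, then $|p|\le2$ on a fixed cube in $\Omega$. The Chebyshev--Bernstein inequality, applied in each variable, bounds $p$ by $e^{Ck}$ on the polydisc of radius $4$. Apply \eqref{eq:sub} with $F=p$ and $\delta=1/4$, and call the result $g_1$. Since $q(Ck)=Ck$ for $C\ge1$ in the present case, $g_1\in\cB(Ck)$.

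In both cases, under the hypotheses of (iii), we have found $g_1\in\cB(Ck)$ with $\|g-g_1\|_\infty\le2e^{-2q}$. Then $\tilde g=g_1/\|g_1\|_\infty$ lies in $\cB(2Ck)$, and $\|g-\tilde g\|_\infty\le4e^{-2q}\le e^{-q}$.\qed

\subsection{Proof of Lemma \ref{lem:norming}}\label{app:norming}

We use the hypothesis on the design only through $h_nk\to0$. Write $q=q(k)$. We may assume that $\|g\|_\infty=1$ and $\|g\|_\cH\le e^{L(k)}$, and we must find a design point with $|g(x_i)|\ge e^{-q/2}$.

Let $|g(x_0)|=1$ with $x_0\in\Omega$. By Lemma~\ref{lem:compare}(iii) and Lemma~\ref{lem:markov}(i), there is $p\in\cP_N$, with $N\asymp q$, such that $|g-p|\le2e^{-q}$ on the part of $\Omega$ within distance $r\asymp q/k$ of $x_0$. By the cone condition, this part contains a parallelepiped with vertex $x_0$, of fixed shape and of diameter $\asymp r$. Use affine coordinates in which the parallelepiped is $Q=[-1,1]^d$, and write $\|\cdot\|_Q$ for the supremum norm on $Q$. Then $\|p\|_Q\ge1/2$. In these coordinates, every point of $Q$ is within distance $O(h_n/r)=o(1/N)$ of a design point.

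Fix a small $\varepsilon>0$, let $J=\lceil\varepsilon N\rceil$, and put
\[
W(x)=\prod_{l=1}^d\bigl(1-(x^{(l)})^2\bigr)^J,\qquad F=pW .
\]
Let $Q'=(1-\varepsilon^2)Q$. The Chebyshev--Bernstein inequality on lines through the origin gives $\|p\|_Q\le e^{C\varepsilon N}\|p\|_{Q'}$. Since $W\ge\varepsilon^{2dJ}$ on $Q'$,
\[
\|F\|_Q\ge(c\varepsilon^{2d})^J\|p\|_Q,
\]
where $c$ does not depend on $\varepsilon$.

Let $x^*$ maximize $|F|$ on $Q$. Then $W(x^*)\ge(c\varepsilon^{2d})^J$, so $1-(x^{*(l)})^2\ge c\varepsilon^{2d}$ for every $l$. The polynomial $F$ has degree at most $3N$ in each variable. Bernstein's inequality therefore gives $|\nabla F|\le C_\varepsilon N\|F\|_Q$ on a ball about $x^*$ that lies in $Q$ and whose radius depends only on $\varepsilon$ and $d$. The design point $x_i$ nearest to $x^*$ lies in this ball and satisfies
\[
|p(x_i)|\ge|F(x_i)|\ge\tfrac12\|F\|_Q\ge\tfrac14(c\varepsilon^{2d})^J .
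\]
As $N\asymp q$, a sufficiently small fixed $\varepsilon$ makes the right side at least $2e^{-q/2}$. Hence $|g(x_i)|\ge2e^{-q/2}-2e^{-q}\ge e^{-q/2}$.\qed

\end{document}
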